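# A deterministic isolation lemma and quasistable regularization of vector problems with small integer criteria on linear delta-matroids

Claude

*Autonomous unpublished manuscript*

**Abstract**

A trajectorial problem with $m$ elements and $n$ linear criteria is considered under a Pareto–lexicographic principle of optimality. The coefficients are integers of absolute value at most $h$. The trajectories form a linear delta-matroid over an arbitrary field; spanning trees, bases of linear matroids and vertex sets of matchings are examples.

For a number $k=\Theta(n\log 2nh)$ we construct a list of $m^{O(k\log m)}$ weight vectors with entries at most $m^{O(k)}$. The list depends only on $m,n,h$. For each such problem, at least half of its vectors isolate one trajectory for every attainable value of the vector criterion. Each of these vectors turns the problem into a Pareto problem that has relative quasistability radius at least $m^{-O(k)}$ and keeps exactly one trajectory for every optimal value. For fixed $n$ and polynomial $h$ all bounds are quasi-polynomial. For arbitrary matroids an exponential lower bound is proved.

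As corollaries, two problems with polynomially bounded integer weights are solved in deterministic quasi-polynomial time: finding a base of exact weight in a matroid represented over a finite field, and finding a matching of exact vertex weight in a graph.

**Mathematics Subject Classification 2020:** 90C27, 90C29, 90C31, 05B35, 68Q25.

**Key words and phrases:** vector trajectorial problem, quasistability radius, regularization, isolation lemma, linear delta-matroid, derandomization.

## 1 Introduction

A discrete problem is quasistable if all its optimal solutions survive small perturbations of the data. Bukhtoyarov and Emelichev [1] found the quasistability radius for the principle that compares criteria by Pareto dominance inside groups and lexicographically between groups. Their formula shows that ties are the only obstacle. The radius vanishes exactly when an optimal trajectory ties with another trajectory in the first group.

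This raises the question of regularization [2]: how can an unstable problem be replaced by a stable one before it is solved? Ties can be broken by the weights $1,2,\dots,2^{m-1}$, but the radius may then be exponentially small relative to the data. Small random weights also work, by the isolation lemma of Mulmuley, Vazirani and Vazirani [3]. The known general constructions, however, use a number of random bits proportional to the logarithm of the number of trajectories [4, 5].

Explicit quasi-polynomial lists of isolating weights are known for perfect matchings [6, 7], for polytopes with totally unimodular faces [8], and for families generated by narrow branching programs [9]. In a vector problem one must isolate a trajectory among those with a *prescribed value of the criteria*. These families have neither the polyhedral structure used in [6–8] nor, in general, a narrow branching program. I know of no earlier explicit quasi-polynomial list for them, even for spanning trees.

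In this article such a list is constructed for all linear delta-matroids, when the number of criteria is fixed and the coefficients are polynomially bounded integers (Theorem 2). It rests on a structural result (Theorem 1): under the same assumptions, any additional linear cost has only quasi-polynomially many strict local minima with respect to exchanges of logarithmic size that preserve the criteria. Theorem 3 gives the regularization. Theorem 4 shows that linearity cannot be dropped.

The list also derandomizes two exact problems.

* A base of given weight in a linear matroid can be found in randomized pseudo-polynomial time [10], and deterministically over the rationals [11]. The deterministic algorithm of [12] applies to all matroids, but is exponential in the largest weight. For polynomially bounded weights we obtain deterministic time $m^{O(\log^2m)}$ over every finite field.
* We obtain the same bound for a matching that covers vertices of given total weight. This problem reduces to exact matching, for which the best deterministic bound known to me in general graphs is subexponential [13].

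Our bounds are not polynomial, and perfect matchings with criteria on the *edges* are not covered.

Several ideas come from earlier work. The greedy selection in Lemma 2 is that of representative families [15, 16]. The rank bound of Lemma 1 is in the spirit of Koszul flattenings [17]. The hashing step and Lemma 5 follow [4, 5]. Lemma 6 adapts the usual regularizing device of mixing the criteria (cf. [2]). The matroids in Theorem 4 are those of [14].

## 2 Basic definitions and notations

Put $N_m=\{1,\dots,m\}$ and $E=N_m$, where $m\ge2$. Let $T\subseteq2^E$ be a nonempty system of trajectories. Logarithms are binary. For $t,t'\subseteq E$, let $t\oplus t'$ be the symmetric difference and let $\Delta(t,t')=|t\oplus t'|$.

For $c\in\mathbf R^m$ put $c(t)=\sum_{j\in t}c_j$. For an $n\times m$ matrix $A$ with rows $A_i$ put
$$f_i(t,A)=A_i(t),\qquad f(t,A)=(f_1(t,A),\dots,f_n(t,A)),\qquad \|A\|=\max|a_{ij}|.$$

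Let $\mathcal I=(I_1,\dots,I_s)$ be an ordered partition of $N_n$. For distinct $y,y'\in\mathbf R^n$ we write $y\,\Omega_{\mathcal I}\,y'$ if $y_{I_g}\ge y'_{I_g}$, where $I_g$ is the first group on which the two vectors differ. The problem $Z^n(A,\mathcal I)$ asks for the optimal set
$$T^n(A,\mathcal I)=\{t\in T:\ \text{no } t'\in T \text{ satisfies } f(t,A)\,\Omega_{\mathcal I}\,f(t',A)\}.$$
The one-group partition $\mathcal I_P$ gives the Pareto set $P^n(A)$.

A *fibre* is a nonempty set of the form $\{t\in T:f(t,A)=y\}$. The optimal set is a union of fibres. A *complete set of alternatives* consists of exactly one trajectory from each of these fibres. A vector $u\in\mathbf Z^m$ *isolates* $(T,A)$ if $u(t)$ has a unique minimizer on every fibre.

The quasistability radius $\rho^n(A,\mathcal I)$ is the supremum of those $\varepsilon>0$ for which $T^n(A,\mathcal I)\subseteq T^n(A+B,\mathcal I)$ whenever $\|B\|<\varepsilon$. It is zero if no such $\varepsilon$ exists. The *relative* radius is $\rho^n(A,\mathcal I)/\|A\|$.

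**Property 1** [1]. *If $|T|\ge2$, then*
$$\rho^n(A,\mathcal I)=\min_{t\in T^n(A,\mathcal I)}\ \min_{t'\in T\setminus\{t\}}\ \max_{i\in I_1}\frac{f_i(t',A)-f_i(t,A)}{\Delta(t,t')}.\tag{1}$$

We call $T$ *linear* (a linear delta-matroid [18]) if
$$T=\{t_0\oplus S:\ S\subseteq E,\ \operatorname{Pf}Q_S\neq0\}\tag{2}$$
for some $t_0\subseteq E$ and some skew-symmetric matrix $Q=[q_{ij}]$ with zero diagonal over a field $\mathbf F$. Here $Q_S$ is a principal submatrix. The Pfaffian equals $1$ for the empty matrix and $0$ for a matrix of odd order. There are two basic examples.

* The bases of a matroid represented by $[\,I\mid M\,]$ form a linear system. Take for $t_0$ the base of unit columns, and take $Q=\begin{pmatrix}0&M\\-M^{\top}&0\end{pmatrix}$.
* The vertex sets of the matchings of a graph on the vertex set $E$ form a linear system. Take $t_0=\emptyset$ and the Tutte matrix of the graph.

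For $t\in T$ and $X\subseteq E$, the system $\{t'\cap X:\ t'\in T,\ t'\setminus X=t\setminus X\}$ is called a *section* of $T$ on $X$.

**Property 2.** *A section of a linear system is linear.*

Indeed, by principal pivoting, any trajectory $t$ can serve as $t_0$ in (2) [18]. The section is then represented by $t\cap X$ and $Q_X$.

A *pattern* of size $i$ is a pair $\pi=(J,S)$ with $S\subseteq J\subseteq E$ and $|J|=i$. A set $t$ *fits* $\pi$ if $t\cap J=S$. For $e\notin J$, the two *extensions* of $\pi$ at $e$ are $(J\cup\{e\},S)$ and $(J\cup\{e\},S\cup\{e\})$.

Unless stated otherwise, $A$ is an integer matrix with $\|A\|\le h$, where $h\ge1$ is an integer. Let $k=k(n,h)$ be the least positive integer such that
$$(3/2)^k>2(2kh+1)^n.\tag{3}$$
Then $k\ge n$ and $k=\Theta(n\log2nh)$. All constants implied by $O(\cdot)$ are absolute.

**Property 3.** *There are at most $m^{2k}$ fibres.*

Indeed, $(2mh+1)^n\le m^n(2h+1)^n\le m^k(3/2)^k\le m^{2k}$.

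Given $c\in\mathbf R^m$, we call $t\in T$ a *strict local minimum* if $c(t')>c(t)$ for every $t'\in T$ with
$$f(t',A)=f(t,A),\qquad 0<\Delta(t,t')\le2k.$$

## 3 Lemmas

There are $2^k\binom mk$ patterns of size $k$. The first lemma places them in a space of much smaller dimension.

**Lemma 1.** *Let $T$ be linear. To each pattern $\pi=(J,S)$ of size $k$ one can assign a function $v_\pi:2^E\to\mathbf F$ so that:*

(a) *$v_\pi(z)\ne0$ if and only if $z\oplus J$ belongs to $T$ and fits $\pi$;*

(b) *the functions $v_\pi$ span a space of dimension at most $\sum_{i=0}^k\binom mi$.*

**Proof.** Replace each set $z$ by $z\oplus t_0$ and each pattern $(J,S)$ by $(J,S\oplus(t_0\cap J))$. This reduces the lemma to the case $t_0=\emptyset$.

Consider the exterior algebra over $\mathbf F$ with generators $\xi_1,\dots,\xi_m$ and monomial basis $\xi_z$, $z\subseteq E$. Let $\partial_i$ be the antiderivation with $\partial_i\xi_i=1$ and $\partial_i\xi_j=0$ for $j\ne i$. By the definition of the Pfaffian,
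$$p:=\prod_{i<j}(1+q_{ij}\xi_i\xi_j)=\sum_{t\subseteq E}\operatorname{Pf}(Q_t)\,\xi_t .$$
The factors are even, and so they are central. Moreover, for $j\ne i$,
$$\partial_i(1+q_{ij}\xi_i\xi_j)=q_{ij}\xi_j=q_{ij}\xi_j(1+q_{ij}\xi_i\xi_j).$$
Since $q_{ij}\xi_i\xi_j=q_{ji}\xi_j\xi_i$, the Leibniz rule gives
$$\partial_ip=\Big(\sum_jq_{ij}\xi_j\Big)p.\tag{4}$$

Let $W_l=\{gp:\deg g\le l\}$. Multiplication by $\xi_i$ maps $W_l$ into $W_{l+1}$. By (4) and the Leibniz rule, so does $\partial_i$.

Put $D_\pi=\prod_{i\in J\setminus S}\xi_i\prod_{i\in S}\partial_i$, with the factors of each product in increasing order. This operator sends $\xi_t$ to $\pm\xi_{t\oplus J}$ if $t$ fits $\pi$, and to zero otherwise. Define $v_\pi(z)$ as the coefficient of $\xi_z$ in $D_\pi p$. Then (a) holds. Assertion (b) holds because $D_\pi p\in W_k$. ∎

**Lemma 2.** *Let $T$ be linear and let $c\in\mathbf R^m$. There is a set $\mathcal L$ of patterns of size $k$ with*
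$$|\mathcal L|\le(2kh+1)^n\sum_{i=0}^k\binom mi$$
*that contains every pattern of size $k$ fitted by a strict local minimum.*

**Proof.** For $\pi=(J,S)$ put
$$\delta(\pi)=f(J\setminus S,A)-f(S,A),\qquad \gamma(\pi)=c(J\setminus S)-c(S).$$
If $t$ fits $\pi$, then
$$f(t\oplus J,A)=f(t,A)+\delta(\pi),\qquad c(t\oplus J)=c(t)+\gamma(\pi).\tag{5}$$

Divide the patterns of size $k$ into classes according to $\delta(\pi)$. There are at most $(2kh+1)^n$ classes. Order each class by nonincreasing $\gamma(\pi)$. Include $\pi$ in $\mathcal L$ if $v_\pi$ is not in the span of the functions of its predecessors in the class. Lemma 1(b) gives the bound on $|\mathcal L|$.

Suppose that a strict local minimum $t$ fits a pattern $\pi=(J,S)\notin\mathcal L$ of size $k$. Put $z=t\oplus J$. Since $v_\pi(z)\ne0$, some predecessor $\pi'=(J',S')$ has $v_{\pi'}(z)\ne0$. Hence $t'=z\oplus J'$ is a trajectory and fits $\pi'$.

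We have $t'\ne t$, for otherwise $J'=J$ and $S'=t\cap J=S$. Also $\Delta(t,t')=|J\oplus J'|\le2k$. Finally, $\delta(\pi')=\delta(\pi)$ and $\gamma(\pi')\ge\gamma(\pi)$. By (5) it follows that $f(t',A)=f(t,A)$ and $c(t')\le c(t)$. This contradicts the choice of $t$. ∎

**Lemma 3.** *Let $T$ be linear, $c\in\mathbf R^m$ and $m\ge3k$. There are at most $(2m)^k$ pairs $(X,Y)$ of subsets of $E$, each with $|X|<m/2$, such that every strict local minimum $t$ satisfies $t\setminus X=Y$ for one of them.*

**Proof.** For $1\le i\le k$ we have $\binom m{i-1}\le\frac12\binom mi$. Hence $\sum_{i\le k}\binom mi\le2\binom mk$. By Lemma 2 and (3),
$$|\mathcal L|<(3/2)^k\binom mk.\tag{6}$$

We mark patterns in order of decreasing size. A pattern of size $k$ is marked if it lies in $\mathcal L$. A pattern of size $i<k$ is marked if at least $\frac32(m-i)$ of its $2(m-i)$ extensions are marked.

Let $\mu_i$ be the number of marked patterns of size $i$. Each pattern of size $i+1$ extends exactly $i+1$ patterns. Therefore
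$$\tfrac32(m-i)\mu_i\le(i+1)\mu_{i+1}.$$
If $\mu_0=1$, these inequalities give $\mu_k\ge(3/2)^k\binom mk$, contrary to (6). So the empty pattern is unmarked.

Let $t$ be a strict local minimum. Among the unmarked patterns of size at most $k$ that $t$ fits, choose one, $\pi=(J,S)$, of the largest size $i$. By Lemma 2, $i<k$. For every $e\notin J$, the extension at $e$ that $t$ fits is marked.

Let $X$ be the set of those $e\notin J$ at which both extensions are marked. Then $\pi$ has exactly $m-i+|X|$ marked extensions. Since $\pi$ is unmarked, $|X|<(m-i)/2$.

At each $e\notin J\cup X$ only one extension is marked, and it tells whether $e\in t$. Thus $\pi$ determines both $X$ and $t\setminus X$. The number of patterns of size less than $k$ is at most $\sum_{i<k}(2m)^i\le(2m)^k$. ∎

**Lemma 4.** *There is an explicit integer vector $c$, with $0\le c_j<(4km)^{2k}$, such that $c(t)\ne c(t')$ whenever $0<\Delta(t,t')\le2k$.*

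**Proof.** Take a prime $p$ with $m<p\le2m$, and put
$$c_j=\sum_{a=1}^{2k}(j^a\bmod p)\,(2kp)^{a-1}.$$
Suppose that $\sum_j\sigma_jc_j=0$, where $\sigma\in\{0,\pm1\}^m$ has at most $2k$ nonzero entries. The integers $d_a=\sum_j\sigma_j(j^a\bmod p)$ satisfy $|d_a|<2kp$ and $\sum_ad_a(2kp)^{a-1}=0$. The first nonzero $d_a$ would be divisible by $2kp$, so all of them vanish.

Thus $\sum_j\sigma_jj^a\equiv0\pmod p$ for $a=1,\dots,2k$. The numbers $j$ are distinct and nonzero modulo $p$. The Vandermonde determinant now gives $\sigma=0$. ∎

**Lemma 5** (cf. [5]). *Let $\emptyset\ne\mathcal Y\subseteq\{0,\dots,H\}^L$, and let $r$ be uniformly distributed on $N_R^L$. The probability that $\sum_lr_ly_l$ has more than one minimizer on $\mathcal Y$ is at most $LH/R$.*

**Proof.** Fix all coordinates of $r$ except $r_l$. The minimum is a concave piecewise linear function of $r_l$ with slopes in $\{0,\dots,H\}$. So it has at most $H$ breakpoints. If two minimizers differ in coordinate $l$, then $r_l$ is a breakpoint. It remains to sum over $l$. ∎

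Put $\theta=nmh+1$. Given a partition $\mathcal I$, define the integer matrix $\hat A$ by
$$\hat A_i=\theta^{2(s-r)+1}A_i+\sum_{l=1}^s\theta^{2(s-l)}\sum_{a\in I_l}A_a,\qquad i\in I_r .$$

**Lemma 6.** *We have $\|\hat A\|\le m^{4k}$. Moreover, let $f(t,A)\ne f(t',A)$.*

(a) *If $f(t,A)\,\Omega_{\mathcal I}\,f(t',A)$, then $f_i(t,\hat A)-f_i(t',\hat A)\ge1$ for all $i$.*

(b) *Otherwise $f_i(t',\hat A)-f_i(t,\hat A)\ge1$ for some $i$.*

**Proof.** Each entry of $\hat A$ is a combination of distinct powers $\theta^e$, $e<2s$, with coefficients of absolute value at most $\theta-1$. Since $\theta\le m(kh+1)$, inequality (3) gives $\|\hat A\|<\theta^{2n}\le m^{4k}$.

Put $d_i=f_i(t,A)-f_i(t',A)$ and $D_l=\sum_{a\in I_l}d_a$. For $i\in I_r$,
$$f_i(t,\hat A)-f_i(t',\hat A)=\theta^{2(s-r)+1}d_i+\sum_l\theta^{2(s-l)}D_l .$$
The exponents are distinct, and the coefficients are integers of absolute value at most $\theta-1$. So this integer has the sign of its leading nonzero coefficient.

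Let $I_g$ be the first group on which $d\neq0$. In case (a) we have $D_g>0$. The leading nonzero coefficient is then either $D_g$ or a positive $d_i$ with $i\in I_g$. In case (b) some $i\in I_g$ has $d_i<0$, and for this $i$ the leading nonzero coefficient is $d_i$. ∎

## 4 Theorems

**Theorem 1.** *Let $T$ be linear, let $A$ be an integer $n\times m$ matrix with $\|A\|\le h$, and let $c\in\mathbf R^m$. The total number of strict local minima, over all fibres, is at most*
$$K=8^k(2m)^{k\lceil\log m\rceil}.$$

**Proof.** We show by induction on $i$ that a linear system on $m'\le m$ elements, where $m'<3k\cdot2^i$, has at most $8^k(2m)^{ki}$ strict local minima.

If $m'<3k$, there are fewer than $8^k$ trajectories. This includes the case $i=0$.

Otherwise apply Lemma 3. Suppose that $t$ is a strict local minimum with $t\setminus X=Y$. Then $t\cap X$ is a strict local minimum of the corresponding section, with $A$ and $c$ restricted to $X$. The section is linear by Property 2 and has fewer than $3k\cdot2^{i-1}$ elements. The number $k$ stays the same, since it depends only on $n$ and $h$.

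There are at most $(2m)^k$ sections to consider, so the induction hypothesis gives the claim. Now take $i=\lceil\log m\rceil$. ∎

**Theorem 2.** *Given $m,n,h$, one can construct in deterministic time $m^{O(k\log m)}$ a list $\mathcal U$ of vectors from $\{0,\dots,U\}^m$, with*
$$|\mathcal U|\le m^{O(k\log m)},\qquad U\le m^{O(k)},$$
*that has the following property. For every linear system $T$ on $E$, over any field, and every integer $n\times m$ matrix $A$ with $\|A\|\le h$, at least half of the members of $\mathcal U$ isolate $(T,A)$.*

**Proof.** If $m<3k$, take the single vector $(1,2,\dots,2^{m-1})$. Assume now that $m\ge3k$.

Let $c$ be the vector of Lemma 4. Its entries are at most $m^{O(k)}$. Choose a prime $q$ with $2mK^2<q\le4mK^2$. Put $b=m^{2k}$, let $L$ be the least integer with $b^L\ge q$, and put $R=4Lmb^2$. Then
$$q\le m^{O(k\log m)},\qquad L=O(\log m),\qquad R\le m^{O(k)}.$$

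For $\alpha\in\{0,\dots,q-1\}$ and $j\in E$, write
$$\alpha^j\bmod q=\sum_{l=1}^L\beta_{lj}b^{l-1},\qquad 0\le\beta_{lj}<b.$$
For $r\in N_R^L$ put
$$w_j=\sum_lr_l\beta_{lj},\qquad u=mLRb\cdot c+w.$$
The list $\mathcal U$ has one member $u$ for each pair $(\alpha,r)$. Its length is $qR^L$, and the stated bounds follow.

Fix $T$ and $A$. Let $\mathcal M$ be the set of trajectories that minimize $c$ on their own fibre. By Lemma 4, each of them is a strict local minimum. Hence $|\mathcal M|\le K$ by Theorem 1.

We have $0\le w(t)<mLRb$ for all $t$. So the minimizers of $u$ on a fibre $F$ are exactly the minimizers of $w$ on $F\cap\mathcal M$.

Choose $(\alpha,r)$ uniformly at random. For $t\ne t'$, the polynomial $\sum_{j\in t}x^j-\sum_{j\in t'}x^j$ is nonzero modulo $q$ and has at most $m$ roots. Thus, except with probability $mK^2/(2q)<1/4$, the residues $\sum_{j\in t}\alpha^j\bmod q$ are distinct for $t\in\mathcal M$. In that case the vectors
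$$\beta(t)=\Big(\sum_{j\in t}\beta_{lj}\Big)_{l\in N_L}\in\{0,\dots,mb\}^L,\qquad t\in\mathcal M,$$
are also distinct, because they determine these residues.

Fix such an $\alpha$. We have $w(t)=\sum_lr_l\beta_l(t)$. By Lemma 5, the minimizer of $w$ on a given set $F\cap\mathcal M$ fails to be unique with probability at most $Lmb/R=1/(4b)$. There are at most $b$ fibres by Property 3. Hence the total probability of failure is less than $1/2$. ∎

For fixed $n$ and polynomially bounded $h$, isolation thus needs $O(\log^3m)$ random bits and weights of $O(\log^2m)$ bits.

We turn to regularization. In general the partition $\mathcal I$ cannot be retained. For example, if $|I_1|=1$, then by (1) a quasistable problem has only one optimal trajectory. We therefore pass to the Pareto principle. For $u\in\mathcal U$, let $A^u$ be the matrix with rows
$$A^u_i=(mU+1)\hat A_i+u,\qquad i\in N_n.$$
It is constructed without any knowledge of $T$.

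**Theorem 3.** *Let $T$ be linear with $|T|\ge2$, and let $A$ be an integer $n\times m$ matrix with $\|A\|\le h$. For at least half of the members $u$ of $\mathcal U$, the following statements hold for every partition $\mathcal I$:*

(i) *$P^n(A^u)$ is a complete set of alternatives of $Z^n(A,\mathcal I)$;*

(ii) *$\rho^n(A^u,\mathcal I_P)\ge1/m$ and $\|A^u\|\le m^{O(k)}$.*

**Proof.** By Theorem 2, it suffices to consider a vector $u\in\mathcal U$ that isolates $(T,A)$. Let $C$ consist of the minimizers of $u$ on the fibres contained in $T^n(A,\mathcal I)$. This is a complete set of alternatives. Note that $|u(t)-u(t')|\le mU$ for all $t,t'$.

Let $t\in T\setminus C$. If $t\in T^n(A,\mathcal I)$, then the member of $C$ in its fibre is better in every row of $A^u$. If $t\notin T^n(A,\mathcal I)$, then Lemma 6(a) gives a trajectory that is better in every row of $A^u$. Hence $P^n(A^u)\subseteq C$.

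Now let $t\in C$ and $t'\in T\setminus\{t\}$. We claim that
$$\max_{i\in N_n}\big(f_i(t',A^u)-f_i(t,A^u)\big)\ge1.\tag{7}$$
If the two trajectories lie in one fibre, each difference equals $u(t')-u(t)\ge1$. Otherwise Lemma 6(b) applies, because $t$ is optimal. Then some difference is at least $(mU+1)-mU=1$.

By (7), $C\subseteq P^n(A^u)$, which proves (i). The bound on the radius follows from (7), formula (1) and $\Delta(t,t')\le m$. The bound on the norm follows from Lemma 6 and Theorem 2. ∎

**Theorem 4.** *Let $A$ have the two rows $(1,2,\dots,m)$ and $-(1,2,\dots,m)$, so that every trajectory is Pareto optimal. Suppose that a list $\mathcal V$ of vectors from $\{0,\dots,V\}^m$ contains a vector isolating $(T,A)$ whenever $T$ is the set of bases of a matroid on $E$. Then*
$$|\mathcal V|\,(mV+1)\ge2^m/(m+1)^3 .$$

**Proof.** For some $r$ and $W$, the family $\mathcal G$ of $r$-subsets of $E$ with sum $W$ has at least $2^m/(m+1)^3$ members. Suppose that the inequality fails. Then the homogeneous system
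$$\sum_{t\in\mathcal G:\ u(t)=a}\lambda_t=0,\qquad u\in\mathcal V,\quad a=0,\dots,mV,$$
has more unknowns than equations. Let $\Pi$ be the support of a nonzero solution. No $u\in\mathcal V$ has a unique minimizer on $\Pi$, since otherwise one equation would have a single nonzero term.

The $r$-sets that lie in $\Pi$ or have a sum different from $W$ are the bases of a matroid [14, Lemma 2.2]. The family $\Pi$ is one of its fibres. This contradicts the assumption on $\mathcal V$. ∎

## 5 Corollaries

The first corollary concerns the local form of the quasistability condition in [1].

**Corollary 1.** *Let $T$ be linear and let $A$ be a real matrix. Suppose that $|I_1|=d+1\ge2$, and that $d$ rows of the first group are integer with entries of absolute value at most $h$. Put $k=k(d,h)$. Then at most $8^k(2m)^{k\lceil\log m\rceil}$ trajectories $t$ satisfy*
$$\max_{i\in I_1}\big(f_i(t',A)-f_i(t,A)\big)>0\quad\text{for all } t'\in T \text{ with } 0<\Delta(t,t')\le2k.$$

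**Proof.** Define the fibres by the $d$ integer rows, and take the remaining row of the first group as $c$. Each such trajectory is a strict local minimum, so Theorem 1 applies. ∎

**Corollary 2.** *Let $T$, $|T|\ge2$, be given by (2) over a finite field, and let $A$ be an integer $n\times m$ matrix with $\|A\|\le h$. The following can be found deterministically with $m^{O(k\log m)}$ bit and field operations:*

* *one trajectory in each fibre;*
* *a complete set of alternatives of $Z^n(A,\mathcal I)$;*
* *the radius $\rho^n(A,\mathcal I)$.*

**Proof.** We may assume that $m$ is even, adding if necessary an element that lies in no trajectory. Let $Q^0$ be the skew-symmetric matrix with zero diagonal and ones above it. All its principal Pfaffians of even order equal $1$.

Let $Y=\operatorname{diag}(y_1,\dots,y_m)$. The expansion $\operatorname{Pf}(P+P')=\sum_S\pm\operatorname{Pf}P_S\operatorname{Pf}P'_{E\setminus S}$ [19] gives
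$$\operatorname{Pf}(YQY+Q^0)=\sum_{S\subseteq E}\pm\operatorname{Pf}(Q_S)\prod_{j\in S}y_j .$$
For $u\in\mathcal U$ put $g_j=z^{u_j}x_1^{a_{1j}}\cdots x_n^{a_{nj}}$. Substitute $y_j=g_j$ for $j\notin t_0$ and $y_j=g_j^{-1}$ for $j\in t_0$. Multiplying by $\prod_{j\in t_0}g_j$, we obtain the Laurent polynomial
$$G_u=\sum_{t\in T}\pm\operatorname{Pf}(Q_{t\oplus t_0})\,x^{f(t,A)}z^{u(t)}.\tag{8}$$

The Pfaffian is computed by a division-free branching program of polynomial size and length $O(m)$ [20]. All intermediate polynomials therefore have $m^{O(k)}$ monomials, and (8) is found in $m^{O(k)}$ operations.

If a vector $\eta$ is not attained by $f$ on $T$, then $x^\eta$ occurs in no $G_u$. If it is attained and $u$ isolates $(T,A)$, then the term of the minimizer of $u$ on that fibre cannot cancel. By Theorem 2, we therefore find all attained vectors.

Appending a row with entries $0,\pm1$ to $A$ changes $k$ by at most a constant factor. Take the row that equals $1$ on $S$, $-1$ on $J\setminus S$ and $0$ elsewhere. It has the value $|S|$ exactly on the sets that fit $(J,S)$. So we can test whether a fibre contains a trajectory that fits a given pattern. This lets us build a trajectory in each fibre, element by element. Comparing the attained vectors pairwise gives a complete set of alternatives $C$.

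For $t\in C$, append the row that equals $-1$ on $t$ and $1$ elsewhere. Its value on $t'$ is $\Delta(t,t')-|t|$. We thus obtain all pairs $(f(t',A),\Delta(t,t'))$, and hence the inner minimum in (1).

Finally, the outer minimum in (1) may be restricted to $C$. Indeed, either $C=T^n(A,\mathcal I)$, or some optimal fibre contains two trajectories and both minima are zero. ∎

**Corollary 3.** *Let each vertex of a graph on $m$ vertices carry $n$ integer weights of absolute value at most $h$. In deterministic time $m^{O(k\log m+\log^2m)}$ one can find a matching whose covered vertices have a prescribed total weight vector, or decide that none exists. For fixed $n$ and polynomially bounded $h$ the time is $m^{O(\log^2m)}$, with a constant that depends on $n$ and on the polynomial bound.*

**Proof.** Add an isolated vertex if $m$ is odd. Svensson and Tarnawski [7] construct $m^{O(\log^2m)}$ weight functions on the pairs of vertices, with values at most $m^{O(\log^2m)}$. Every graph on these vertices that has a perfect matching has a unique minimum perfect matching for one of these functions.

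For each such function $v$, replace the variable of the edge $ij$ in the Tutte matrix by $\zeta^{v(ij)}$, where $\zeta$ is a new variable. Then compute (8) for every $u\in\mathcal U$. The substitution creates no term for a vector that is not attained.

Conversely, let $u$ isolate the system of vertex sets of matchings, and let $t$ be its minimizer on a fibre. Consider the subgraph induced on $t$, together with an arbitrary pairing of the remaining vertices. Some $v$ has a unique minimum perfect matching in this graph. It therefore has one in the subgraph induced on $t$. For this $v$ the Pfaffian $\operatorname{Pf}Q_t$ remains nonzero, so the term of $t$ in (8) survives.

Hence we find all attained vectors. A set $t$ with the prescribed weight is recovered as in Corollary 2. Any perfect matching of the subgraph induced on $t$ is the required matching. ∎
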